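# Rich Component Analysis by Forward Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

Data sets collected on the same samples often contain latent components that are shared by some of the data sets and absent from the rest. Ge and Zou showed that the cumulants of all such components can be computed efficiently, even when they enter the data through unknown linear maps. We give a simpler proof of their theorem. Differentiating the cumulant generating function of the data gives a triangular linear system whose unknowns are functions. One forward substitution then recovers the linear maps and the cumulants of every admissible order together. The proof uses only the chain rule and left inverses of matrices. When the characteristic function of the data has no zeros, the same argument identifies the distributions of the components from their low-order cumulants, even if their higher moments do not exist.

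## 1 Introduction

When one population is measured in several ways, each set of measurements, or *view*, mixes signals of different scope. Some belong to that view alone. Others, such as the bias of a laboratory, affect several views at once. One would like to study each signal separately without choosing a model for the others.

The smallest example has two views, $U=S_1+S_2$ and $V=AS_2+S_3$. The random vectors $S_1,S_2,S_3$ are independent, and the matrix $A$ is unknown. Rich Component Analysis (RCA), introduced by Ge and Zou [4], allows $k$ views and one component for each member of a family of subsets of the views. Their main theorem [4, Theorem 3.4] says that if the family is *$L$-distinguishable* and a rank condition holds, then every cumulant of order $t\ge L$ of every component can be computed.

Their proof has two inductions. The first recovers the linear maps, and must also recover the cumulant tensors of order $L+1$ in order to continue. The second recovers the tensors of order $t$. At each step, the tensors found earlier are transformed into the coordinates of the current component and subtracted.

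In this paper we change the unknowns. To each component we attach one function, the $L$-th derivative of its cumulant generating function, written in the variables of the views. These functions satisfy a triangular system with constant coefficients. The linear part of each function gives the maps of its component, and its Taylor coefficients are the cumulants. A single short induction therefore suffices. It needs no preliminary lemma for the maps and no recursion on cumulant tensors, and the order $t$ enters only when the answer is read off. Section 3.3 credits the ideas that we take from [4] and from the literature on deconvolution.

**Outline.** Section 2 recalls generating functions. Section 3 treats two views, states the general algorithm and theorem, and discusses earlier work. Section 4 applies the argument to whole distributions. The proofs are in the Appendix, with the main one in Appendix A.2.

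## 2 Preliminaries

Fix an order $n$, and let $X\in\mathbb R^m$ have finite moments up to order $n$. Its *cumulant generating polynomial* $K_X(x)$ is the part of degree at most $n$ of the formal series $\log \mathbb E[e^{x^\top X}]$. No convergence is needed.

Write $\nabla^s=\nabla\otimes\cdots\otimes\nabla$ for the vector of all $m^s$ partial derivatives of order $s$. The cumulants of $X$ are by definition
$$\kappa_s(X)=\nabla^sK_X(0),\qquad s\le n .$$
Cross-cumulants of several vectors are the corresponding mixed derivatives of their joint polynomial. We write $\operatorname{unfold}(\kappa_s(X))$ for the $m^{s-1}\times m$ matrix whose column index is the last index of the tensor. The following properties are standard [6, Chapter 2].

**Fact.**

1. (Independence) If $X$ and $Y$ are independent, then $K_{X+Y}=K_X+K_Y$.
2. (Linearity) $K_{BX}(x)=K_X(B^\top x)$ for every matrix $B$.
3. (Computation) For scalar variables, $\kappa_s(X_1,\dots,X_s)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}\mathbb E\prod_{a\in P}X_a$. The sum is over the at most $s!$ partitions $\pi$ of $[s]$.

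We use the pseudo-inverse $M^\dagger$ in two cases only: $M^\dagger M=I$ if $M$ has full column rank, and $0^\dagger=0$. Running times count arithmetic operations. Every cumulant that we mention is assumed to exist.

## 3 Rich Component Analysis by differentiation

We begin with two views, where the role of differentiation is easiest to see.

### 3.1 Two views

Let $U=S_1+S_2$ and $V=AS_2+S_3$, with $S_1,S_2,S_3\in\mathbb R^d$ independent and $A$ invertible. By the Fact,
$$K_{(U,V)}(x,y)=K_{S_1}(x)+K_{S_2}(x+A^\top y)+K_{S_3}(y).\tag{1}$$

**Theorem 3.1** ([4, Lemma 3.1 and Theorem 3.2]). *If $\operatorname{unfold}(\kappa_4(AS_2,S_2,S_2,S_2))$ has rank $d$, then*
$$A^\top=\operatorname{unfold}(\kappa_4(V,U,U,U))^\dagger\operatorname{unfold}(\kappa_4(V,U,U,V)),$$
*which takes time $O(d^5)$. Given $A$, for every $t\ge2$ the following formulas hold and can be evaluated in time $O((td)^{t+2})$:*
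$$\begin{aligned}
\kappa_t(S_2)&=\kappa_t(U,\dots,U,A^{-1}V),\\
\kappa_t(S_1)&=\kappa_t(U)-\kappa_t(S_2),\\
\kappa_t(S_3)&=\kappa_t(V)-\kappa_t(AU,V,\dots,V).
\end{aligned}$$

The reason is that one derivative in $x$ and one in $y$ remove the first and last terms of (1). The function that remains carries both $A$ and all cumulants of $S_2$ of order at least two. In the general model we isolate one such function for each component.

### 3.2 The general model

There are $k$ views and $p$ independent components $S_1,\dots,S_p\in\mathbb R^d$. We are given distinct nonempty sets $Q_1,\dots,Q_p\subseteq[k]$, and the views are
$$U_i=\sum_{j=1}^pA^{(i,j)}S_j,\qquad i\in[k].\tag{2}$$
The unknown $d\times d$ matrix $A^{(i,j)}$ is invertible for $i\in Q_j$ and zero otherwise.

A component is defined only up to an invertible change of coordinates. As in [4], we fix the coordinates by requiring $A^{(\min Q_j,j)}=I$. If $S_j=0$, its matrices have no effect on the data, and we set all of them to zero instead.

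**Definition 3.1** ([4]). Let $L\ge1$. The family $\{Q_j\}$ is *$L$-distinguishable* if each $Q_j$ has a subset $T_j$ with at most $L$ elements such that $T_j\subseteq Q_l$ implies $Q_j\subseteq Q_l$.

Number the sets so that each comes after all of its proper supersets, for example by decreasing size. For each $j$, choose a word $w^j=(w_1,\dots,w_L)\in Q_j^L$ that contains every element of $T_j$. Repeated letters are allowed.

Stack the views into a vector $U\in\mathbb R^{kd}$, and write the argument of $K_U$ as $x=(x_1,\dots,x_k)$ with $x_i\in\mathbb R^d$. The word $w^j$ defines a differential operator and $p$ matrices of size $d^L\times d^L$:
$$D_j=\nabla_{x_{w_1}}\otimes\cdots\otimes\nabla_{x_{w_L}},\qquad G_{jl}=A^{(w_1,l)}\otimes\cdots\otimes A^{(w_L,l)}.$$
Note that $G_{jl}$ is known as soon as the matrices of component $l$ are known.

> **Algorithm 1 (ForwardSubstitute).** For $j=1,\dots,p$, with $q=\min Q_j$:
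>
> 1. Set $r_j=D_jK_U-\sum_{l<j}G_{jl}F_l$.
> 2. For $i\in[k]$, let $M_i$ be the Jacobian of $r_j$ with respect to $x_i$ at $x=0$. Set $A^{(i,j)}=(M_q^\dagger M_i)^\top$.
> 3. Set $F_j=G_{jj}^\dagger\, r_j$, and output $\nabla_{x_q}^{\,t-L}F_j(0)$ as $\kappa_t(S_j)$.

Here $r_j$ and $F_j$ are polynomials in $x$ with values in $\mathbb R^{d^L}$, and we take $n=\max(t,L+1)$.

**Theorem 3.2** ([4, Lemma 3.3 and Theorem 3.4]). *In model (2), suppose that $\{Q_j\}$ is $L$-distinguishable, and that for each $j$ either $S_j=0$ or $\operatorname{unfold}(\kappa_{L+1}(S_j))$ has rank $d$. Let $t\ge L$. From the exact cumulants of $U$ of orders $L+1$ and $t$, Algorithm 1 computes every $A^{(i,j)}$ and every $\kappa_t(S_j)$ in time $\operatorname{poly}((L+t)!,(dk)^{L+t})$.*

The operator $D_j$ removes all components after $j$, and Step 1 subtracts all components before $j$. So $r_j$ involves $S_j$ alone, as in the case of two views.

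Ge and Zou state the result for their own procedures, FindLinear and ComputeCumulant. The tensors in those procedures are derivatives of $r_j$ at the origin, so our proof also shows that they are correct. We check this at the end of Appendix A.2.

### 3.3 Related work

The closest work is [4], which contains the only earlier proof of Theorem 3.2 that we know. The model and the theorem are due to Ge and Zou. So are three ingredients that we keep: distinguishing sets, the processing of supersets first, and the quotient $M_q^\dagger M_i$. We do not use any of their lemmas.

Identifying latent variables from a functional equation like (1) goes back at least to Kotlarski [5]. Székely and Rao [8] studied many independent scalar variables observed through a few known linear combinations. Bonhomme and Robin [3] differentiate the log characteristic function twice to obtain a linear system for the factors, and Ben-Moshe [1] uses such derivatives for dependent factors. Both assume that the coefficients are known. Ben-Moshe [2] also uses second derivatives to estimate unknown regression coefficients.

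Our choice of unknowns comes from this line of work. What we add is the observation that in RCA the system of order $L$ is triangular, and that each column of its unknown coefficients can be read off at the step where it is first needed.

Smith, Jafarpour, Swami and Bullo [7] treat scalar components with all coefficients in $\{0,1\}$. In that case the triangular system can be solved by Möbius inversion on the subsets of $[k]$. Their result does not cover unknown matrices.

## 4 Using the derivatives to recover distributions

Cumulants of high order may fail to exist, and even a complete sequence of cumulants need not determine a distribution. Because our proof works with functions, we can apply it directly to the logarithm of the characteristic function.

**Corollary 4.1.** *Keep the assumptions of Theorem 3.2, but require finite moments only up to order $L+1$. Suppose that the characteristic function of $U$ has no zeros. Then the law of $U$, together with the cumulants of $S_j$ of orders less than $L$, determines the law of $S_j$. In particular, if $L=2$, the law of $U$ determines the law of every component up to translation.*

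## Appendix A. Details for Section 3

### A.1 Two views

*Proof of Theorem 3.1.* A derivative of (1) that involves both $x$ and $y$ sees only the middle term. Hence a cross-cumulant that involves both views is unchanged when $(U,V)$ is replaced by $(S_2,AS_2)$.

The two unfoldings in the formula for $A^\top$ are therefore $M$ and $MA^\top$, where $M$ is the matrix assumed to have rank $d$. This proves that formula. For the same reason,
$$\kappa_t(U,\dots,U,A^{-1}V)=\kappa_t(S_2),\qquad \kappa_t(AU,V,\dots,V)=\kappa_t(AS_2).$$
The unmixed derivatives of (1) give $\kappa_t(U)=\kappa_t(S_1)+\kappa_t(S_2)$ and $\kappa_t(V)=\kappa_t(AS_2)+\kappa_t(S_3)$. The remaining formulas follow.

The unfoldings have size $d^3\times d$, so finding $A$ costs $O(d^5)$. Each tensor of order $t$ is obtained from moments in time $O(t\cdot t!\,d^t)$. Inverting $A$ and applying a matrix to one index cost $O(d^3+d^{t+1})$. ∎

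### A.2 The general model

**Theorem 3.2 (restated).** *In model (2), suppose that $\{Q_j\}$ is $L$-distinguishable, and that for each $j$ either $S_j=0$ or $C_j=\operatorname{unfold}(\kappa_{L+1}(S_j))$ has rank $d$. Let $t\ge L$. From the exact cumulants of $U$ of orders $L+1$ and $t$, Algorithm 1 computes every $A^{(i,j)}$ and every $\kappa_t(S_j)$ in time $\operatorname{poly}((L+t)!,(dk)^{L+t})$.*

*Proof.* Put $y_l(x)=\sum_i(A^{(i,l)})^\top x_i$, and define
$$F_l(x)=(\nabla^LK_{S_l})(y_l(x)).$$
By the Fact, $K_U(x)=\sum_lK_{S_l}(y_l(x))$. By the chain rule, each gradient $\nabla_{x_i}$ applied to the $l$-th term produces a factor $A^{(i,l)}$. Hence
$$D_jK_U=\sum_lG_{jl}F_l .\tag{3}$$
If $Q_j\not\subseteq Q_l$, then some letter of $w^j$ lies outside $Q_l$, so $G_{jl}=0$. In particular $G_{jl}=0$ for all $l>j$.

Assume inductively that the algorithm has found the true $A^{(i,l)}$ and $F_l$ for all $l<j$. By (3), Step 1 gives
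$$r_j=G_{jj}F_j.\tag{4}$$
If $S_j=0$, then $r_j=0$, and Steps 2 and 3 correctly return zeros. Otherwise $G_{jj}$ is invertible, since it is a Kronecker product of invertible matrices. Differentiating (4) with respect to $x_i$ at $0$ gives
$$M_i=G_{jj}\,C_j\,(A^{(i,j)})^\top .$$
Since $A^{(q,j)}=I$, we have $M_q=G_{jj}C_j$, which has full column rank. Thus Step 2 finds the true $A^{(i,j)}$, and with them $G_{jj}$. By (4), Step 3 finds the true $F_j$. This completes the induction.

For $S_j\neq0$, setting every block of $x$ except $x_q$ to zero gives $F_j(x)=(\nabla^LK_{S_j})(x_q)$. The output is therefore $\nabla^tK_{S_j}(0)=\kappa_t(S_j)$.

*Input and running time.* The polynomials are only subtracted and multiplied by constant matrices, and these operations act on each degree separately. The algorithm reads only degrees $1$ and $t-L$, so it may discard the others. In $D_jK_U$, these two degrees come from the cumulants of $U$ of orders $L+1$ and $t$. Each polynomial is then a coefficient matrix with $d^L$ rows and at most $2(dk)^t$ columns.

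The words $w^j$ are distinct, because for $l>j$ the word $w^j$ has a letter outside $Q_l$. Hence $p\le k^L$, and suitable words can be found by testing all $k^L$ candidates against the $p$ sets. The algorithm performs $O(p^2+pk)$ matrix operations, each on matrices of size $\operatorname{poly}((dk)^{L+t})$. If the input consists of moments, converting them to cumulants costs $\operatorname{poly}((L+t)!)$ per entry. This gives the stated bound. ∎

**Remark (the number of components).** The running-time argument in [4] uses $p\le2^L$. That inequality can fail, since the $k$ singletons form a $1$-distinguishable family. The bound $p\le k^L$ above replaces it without changing the theorem.

**Remark (the original procedures).** FindLinear and ComputeCumulant [4, Algorithms 2 and 3] also process supersets first. For certain words $v\in Q_j^s$ that begin with $w^j$, they use the tensor
$$E_j(v)=\kappa_s(U_{v_1},\dots,U_{v_s})-\sum_{l:\,Q_l\supsetneq Q_j}A^{(v,l)}\kappa_s(S_l),\qquad A^{(v,l)}=A^{(v_1,l)}\otimes\cdots\otimes A^{(v_s,l)},$$
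where tensors are read as vectors. They take $M_i=\operatorname{unfold}(E_j(w^j,i))$, discard $S_j$ if $M_q=0$, and otherwise apply the formula of Step 2. They then assign
$$\kappa_s(S_j)=(A^{(v,j)})^{-1}E_j(v),$$
using $v=(w^j,q)$ for $s=L+1$ and $v=(w^j,w_L,\dots,w_L)$ for $s=t$.

When the earlier values are correct, $E_j(v)$ is exactly the derivative of $r_j$ at $0$ with respect to $x_{v_{L+1}},\dots,x_{v_s}$. So their matrices $M_i$ are ours, and (4) gives $E_j(v)=A^{(v,j)}\kappa_s(S_j)$. Every assignment in the two procedures is therefore correct. They use $O(p^2k)$ operations on matrices of size $\operatorname{poly}(d^{L+t})$, so they satisfy the same time bound.

## Appendix B. Details for Section 4

*Proof of Corollary 4.1.* The characteristic functions satisfy $\varphi_U(x)=\prod_l\varphi_{S_l}(y_l(x))$. The map $y_l$ is onto $\mathbb R^d$ whenever $S_l\ne0$, so no $\varphi_{S_l}$ has a zero. Each of these characteristic functions therefore has a unique continuous logarithm $\psi$ with $\psi(0)=0$. The moment assumption makes these logarithms $C^{L+1}$, and uniqueness gives
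$$\psi_U(x)=\sum_l\psi_{S_l}(y_l(x)).$$

Now repeat the induction of Appendix A.2 with $\psi$ in place of $K$. The only change is that every $M_i$ is multiplied by $(\sqrt{-1})^{L+1}$, and this factor cancels in $M_q^\dagger M_i$. Hence the law of $U$ determines $\nabla^L\psi_{S_j}$ on all of $\mathbb R^d$.

The derivatives of $\psi_{S_j}$ at $0$ of orders less than $L$ are given by the cumulants of those orders. Taylor's formula with integral remainder then determines $\psi_{S_j}$, and hence the law of $S_j$. For $L=2$, the only cumulant needed is the mean. ∎
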